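# Sharp Step-Size Bounds for an Extragradient-Type Method for Two Inverse Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the method of Yao, Wang, Qin and Zhu for a common solution of two variational inequalities whose operators are $\alpha$- and $\beta$-inverse strongly monotone. Let its step sizes be $2\alpha s$ and $2\beta t$, and let $\theta\in(0,1]$ be its relaxation parameter. Examples in the plane show that the method can fail if $s+t>2$ or $\theta(s+t-2st)>1-st$. Both bounds are sharp. If a common solution exists, the anchor weights vanish and are not summable, and the parameters vary slowly in a compact subset of the region where both inequalities are strictly reversed, then the method converges strongly. This region is strictly larger than the one given by the calculus of conically averaged operators. A third example shows that slow variation cannot be omitted. The boundary of the region is not treated.

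**Keywords:** variational inequality; extragradient-type method; inverse strongly monotone operator; sharp step size; counterexample

**MSC:** 47H05; 47J25; 65K15

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For an operator $A:C\to H$, we write $VI(C,A)$ for the set of points $x^*\in C$ that solve the variational inequality
$$\langle Ax^*,z-x^*\rangle\ge0,\quad\forall z\in C.$$
The problem goes back to Stampacchia [1], and Korpelevich's extragradient method [2] is a standard way to solve it. Censor, Gibali and Reich [3] studied common solutions of two such problems.

Suppose that $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone and that $\Omega=VI(C,A)\cap VI(C,B)\neq\emptyset$. Yao, Wang, Qin and Zhu [4] proposed the iteration
$$\begin{cases}y_n=\operatorname{proj}_C[x_n-(1-\alpha_n)\lambda_nAx_n+\alpha_n(u-x_n)],\\ x_{n+1}=\operatorname{proj}_C[x_n-\mu_n\beta_nBy_n+\beta_n(y_n-x_n)].\end{cases}\tag{1}$$
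Put $s_n=\lambda_n/(2\alpha)$ and $t_n=\mu_n/(2\beta)$. They proved that $x_n\to\operatorname{proj}_\Omega u$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, and the triples $(s_n,t_n,\beta_n)$ vary slowly and eventually stay in a compact subset of $(0,1)^2\times(0,1]$.

Longer steps are possible. The composition rule for averaged operators [5,6] was extended to conically averaged operators by Bartz, Dao and Phan [7] and by Giselsson and Moursi [8]. For constant parameters $(s,t,\theta)$ and $\alpha_n=0$, it shows that the map $x_n\mapsto x_{n+1}$ is averaged when
$$s+t<2,\qquad\theta<\frac{2-s-t}{1-st}.\tag{2}$$
This is the largest range that we know how to obtain from the literature. Huang, Ryu and Yin [9] showed that the constant for composing two averaged operators is tight, so one might expect (2) to be optimal.

In this article we show that it is not. Up to its boundary, the region of convergence of (1) is
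$$\mathcal R=\{(s,t,\theta)\in(0,\infty)^2\times(0,1]:\ s+t<2,\ \ \theta(s+t-2st)<1-st\}.\tag{3}$$
For $s+t<2$, the bounds on $\theta$ in (3) and (2) differ by
$$\frac{1-st}{s+t-2st}-\frac{2-s-t}{1-st}=\frac{(1-s)^2(1-t)^2}{(1-st)(s+t-2st)}.$$
Thus (3) improves (2) whenever one step exceeds the range of [4]. For example, take $\theta=1/2$ and let $\mu\to0$. The upper bound on $\lambda$ is $2\alpha$ in [4], tends to $3\alpha$ in (2), and tends to $4\alpha$ in (3).

The second inequality in (3) is what the composition rule gives when $C=H$. Hence the two projections cost nothing in step size when $\theta\ge1/2$, while decreasing $\theta$ below $1/2$ gains nothing.

Outside (2), the composition rule does not ensure that the distance to a solution decreases. We use instead a Lyapunov function built from inequalities between consecutive iterates. This general technique comes from the multipliers of Zames and Falb [10]; see [11,12] for its use in optimization. One part of our function is related to Fukushima's regularized gap function [13].

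## 2. Preliminaries

**Definition 1.** For $\alpha>0$, an operator $A:C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$.

Such an operator is $1/\alpha$-Lipschitz, and $VI(C,A)$ is closed and convex. An example is $x\mapsto(x-Ux)/(2\alpha)+v$, where $U$ is orthogonal and $v\in H$. We also recall that, for $y\in C$,
$$y=\operatorname{proj}_Cx\iff\langle x-y,z-y\rangle\le0,\quad\forall z\in C.\tag{4}$$
If $C$ is a polytope, it suffices to test its vertices.

**Lemma 1** ([14]). *Let $\emptyset\ne\Omega\subset H$. If $\|x_n-z\|$ converges for every $z\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.** *For $s,t>0$ and $0<\theta\le1$, set $\bar\theta=\max\{\theta,1/2\}$ and*
$$Q_\theta=\begin{pmatrix}1/s-\theta&1-\theta\\1-\theta&1/t-\theta\end{pmatrix}.$$
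*Then $st\det Q_\theta=1-st-\theta(s+t-2st)$. If $(s,t,\theta)\in\mathcal R$, then $Q_{\bar\theta}$ is positive definite.*

**Proof.** The formula follows by expansion. If $s+t<2$, it gives $\det Q_{1/2}>0$, and $1/s>1/2$, so $Q_{1/2}$ is positive definite. The matrix $Q_\theta$ differs from $Q_{1/2}$ by a matrix of rank at most one, so it has a positive eigenvalue. On $\mathcal R$ its determinant is positive as well. $\square$

**Lemma 3.** *Let $x,a,b,p,q'\in H$ and $\theta,c_A,c_B\in\mathbb R$. Put*
$$y=x-a-p,\qquad d=a+b+p+q',\qquad x'=x-\theta d.$$
*Then $\|x\|^2-\|x'\|^2=\theta(S+L)$, where*
$$\begin{aligned}S_A&=2\langle a,x\rangle-c_A\|a\|^2,\qquad S_B=2\langle b,y\rangle-c_B\|b\|^2,\\ S&=S_A+S_B+2\langle p,y\rangle+2\langle q',x'\rangle,\\ L&=(c_A-1)\|a\|^2+(c_B-1)\|b\|^2+\|p\|^2+(1-\theta)\|a+b+p\|^2+\theta\|q'\|^2.\end{aligned}$$

**Proof.** We have $\|x\|^2-\|x'\|^2=\theta(2\langle d,x\rangle-\theta\|d\|^2)$ and
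$$\langle d,x\rangle=\langle a,x\rangle+\langle b+p,y\rangle+\langle q',x'\rangle+\langle b+p,a+p\rangle+\theta\langle q',d\rangle.$$
With $r=a+b+p$, substitute $2\langle b+p,a+p\rangle=\|r\|^2+\|p\|^2-\|a\|^2-\|b\|^2$ and $2\langle q',d\rangle-\|d\|^2=\|q'\|^2-\|r\|^2$. $\square$

## 3. Main Results

In this section $A,B:C\to H$ are $\alpha$- and $\beta$-inverse strongly monotone, and $\Omega\ne\emptyset$.

---

**Algorithm 1** ([4]). Choose $u,x_0\in C$, numbers $\alpha_n,\beta_n\in[0,1]$, and positive steps $\lambda_n=2\alpha s_n$ and $\mu_n=2\beta t_n$. For $n\ge0$, define $y_n$ and $x_{n+1}$ by (1).

We consider the following conditions.

- (D1): $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- (D2): The triples $(s_n,t_n,\beta_n)$ eventually lie in a compact subset of $\mathcal R$.
- (D3): $\lambda_{n+1}-\lambda_n\to0$, $\mu_{n+1}-\mu_n\to0$ and $\beta_{n+1}-\beta_n\to0$.

---

Only (D2) differs from the hypotheses of [4]. Propositions 1–3 give the counterexamples, and Propositions 4–7 prepare the convergence proof.

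**Proposition 1.** *Let $s_n\equiv s$ and $t_n\equiv t$, with $s+t>2$. There are a triangle $C\subset\mathbb R^2$, gradients $A,B$ of convex quadratics, and $u,x_0\in C$ such that $\Omega=\{0\}$ and $x_n=x_0\ne0$ for all $n$, for every choice of $\{\alpha_n\}$ and $\{\beta_n\}$.*

**Proof.** Choose $\delta\in(0,1)$ so small that $g=1+(s-1)\delta$ and $h=1+(t-1)\delta$ satisfy $gh>1$. Take unit vectors $e,f$ with $\langle e,f\rangle=1-\delta$. Let $U$ be the reflection exchanging them, and let $(a^*,b^*)$ be the basis dual to $(e,f)$. For $\ell>0$, set
$$C=\operatorname{conv}\{0,e,gf\},\qquad Ax=\frac{x-Ux}{2\alpha}+\ell a^*,\qquad Bx=\frac{x-Ux}{2\beta}+\ell b^*.$$
Both $\langle a^*,\cdot\rangle$ and $\langle b^*,\cdot\rangle$ are nonnegative on $C$, so $0\in\Omega$. Any $z\in\Omega$ satisfies $\langle Az,z\rangle\le0$ and $\langle Bz,z\rangle\le0$. This forces $\langle a^*,z\rangle=\langle b^*,z\rangle=0$, so $z=0$.

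With $\lambda=2\alpha s$ and $\mu=2\beta t$, put
$$\begin{aligned}v_1&=e-\lambda Ae-gf=(1-s)e+(s-g)f-\lambda\ell a^*,\\ v_2&=gf-\mu B(gf)-e=g((1-t)f+te)-e-\mu\ell b^*.\end{aligned}$$
Then $\langle v_1,f\rangle=0$ and $\langle v_2,e\rangle=gh-1>0$. For large $\ell$ we also have $\langle v_1,e\rangle<0$ and $\langle v_2,f\rangle<0$. By (4),
$$\operatorname{proj}_C(gf+rv_1)=gf,\qquad\operatorname{proj}_C(e+rv_2)=e,\qquad\forall r\ge0.$$
Take $u=gf$ and $x_0=e$. If $x_n=e$, then $y_n=\operatorname{proj}_C(gf+(1-\alpha_n)v_1)=gf$ and $x_{n+1}=\operatorname{proj}_C(e+\beta_nv_2)=e$. $\square$

The next example uses small rotations, the same mechanism that makes the composition constant tight in [9].

**Proposition 2.** *Let $(s_n,t_n,\beta_n)\equiv(s,t,\theta)$, with $\theta>0$ and $\theta(s+t-2st)>1-st$. There are linear operators $A,B$ on $C=\mathbb R^2$ with $\Omega=\{0\}$ such that $\|x_n\|\to\infty$ whenever $u=0$, $x_0\ne0$, $\alpha_n<1$ and $\alpha_n\to0$.*

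**Proof.** By Lemma 2, some $k=(k_1,k_2)$ with nonzero real entries satisfies $k^TQ_\theta k<0$. Identify $\mathbb R^2$ with $\mathbb C$. For small $\epsilon>0$, define $z_A,z_B$ by
$$\frac1{z_A}=\frac1{2s}+\frac1{i\epsilon k_1},\qquad\frac1{z_B}=\frac1{2t}+\frac1{i\epsilon k_2}.$$
The operators $Ax=z_Ax/(2\alpha s)$ and $Bx=z_Bx/(2\beta t)$ are invertible and satisfy Definition 1 with equality.

Apply Lemma 3 with $x=1$, $a=z_A$, $b=z_B(1-z_A)$, $p=q'=0$, $c_A=1/s$ and $c_B=1/t$. Then $S=0$, and $x'=1-\theta+\theta(1-z_A)(1-z_B)$ satisfies
$$1-|x'|^2=\theta\epsilon^2k^TQ_\theta k+O(\epsilon^3)<0.$$
The iteration is
$$x_{n+1}=[1-\theta+\theta(1-\alpha_n)(1-z_A)(1-z_B)]x_n.$$
For small $\epsilon$, the factors have positive real part and so are nonzero. They tend to $x'$, whose modulus exceeds one. $\square$

**Proposition 3.** *Let $\beta_n\equiv1/2$. Let $(s_n,t_n)$ equal $(7/5,1/2)$ for even $n$ and $(1/2,7/5)$ for odd $n$, so that (D2) holds. There are a simplex $C\subset\mathbb R^4$, affine operators $A,B$ with $\Omega=\{0\}$, and $x_0\in C$ such that $\{x_n\}$ alternates between two distinct points for every $u\in C$, provided that $\sup_n\alpha_n$ is small enough.*

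**Proof.** Start with planar unit vectors $e_0,e_1,f_0,f_1$ at polar angles $0,\epsilon,4\epsilon,3\epsilon$. For $i\in\{0,1\}$ and $j=1-i$, put
$$z_i=(1-s_i)e_i+s_if_i,\qquad g_i=\langle z_i,f_i\rangle,\qquad\bar y_i=g_if_i,$$
$$z_i'=\tfrac12e_i+\tfrac12g_i((1-t_i)f_i+t_ie_j).$$
Taylor expansion gives the following values, up to $O(\epsilon^3)$.

| | $\langle z_i-\bar y_i,\bar y_j-\bar y_i\rangle$ | $\langle z_i'-e_j,e_i-e_j\rangle$ | $\langle z_i'-e_j,-e_j\rangle$ |
|---|---|---|---|
| $i=0$ | $-8\epsilon^2/5$ | $-\epsilon^2/4$ | $-9\epsilon^2/40$ |
| $i=1$ | $-\epsilon^2$ | $-\epsilon^2/10$ | $-3\epsilon^2/20$ |

Fix a small $\epsilon$ for which all six numbers are negative. Decrease $g_0$ and $g_1$ slightly, so that in addition $\langle z_i-\bar y_i,-\bar y_i\rangle<0$.

Next pass to $\mathbb R^2\times\mathbb R^2$, replacing $e_i$ by $(e_i,0)$ and $f_i$ by $(f_i\cos\psi,f_i\sin\psi)$ and keeping the numbers $g_i$. For small $\psi>0$ the eight strict inequalities persist, and the four vectors form a basis.

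Since $\langle e_0,e_1\rangle=\langle f_0,f_1\rangle$, there are orthogonal maps $U,U'$ with $Ue_i=f_i$ and $U'f_i=e_j$. Define $a^*,b^*$ by $\langle a^*,e_i\rangle=\langle b^*,f_i\rangle=1$ and $\langle a^*,f_i\rangle=\langle b^*,e_i\rangle=0$. Set
$$C=\operatorname{conv}\{0,e_0,e_1,\bar y_0,\bar y_1\},\qquad Ax=\frac{x-Ux}{2\alpha}+\ell a^*,\qquad Bx=\frac{x-U'x}{2\beta}+\ell b^*.$$
As in Proposition 1, $\Omega=\{0\}$. Moreover,
$$e_i-\lambda_iAe_i=z_i-\lambda_i\ell a^*,\qquad\tfrac12e_i+\tfrac12(\bar y_i-\mu_iB\bar y_i)=z_i'-\tfrac12\mu_i\ell b^*.$$
For large $\ell$, these points project to $\bar y_i$ and $e_j$, respectively, with strict inequality in (4) at every other vertex. Indeed, eight of the required inequalities were obtained above, and the left sides of the others tend to $-\infty$ as $\ell\to\infty$.

The projections are therefore unchanged by small perturbations. Starting from $x_0=e_0$ with $\sup_n\alpha_n$ small, we obtain $e_0,e_1,e_0,\dots$. $\square$

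We now construct the Lyapunov function. Given $\theta\in(0,1]$ and $\tau>0$, put
$$\begin{gathered}\rho=1-\bar\theta,\qquad\kappa=\min\{\theta,1-\theta\},\qquad\sigma=1-\tau,\qquad c_A=\bar\theta+\rho\tau,\qquad c_B=\bar\theta+\rho/\tau,\\ \gamma=\frac1\theta-\frac1{\bar\theta},\qquad K=\frac2{\bar\theta(1+\tau)},\qquad\xi=\frac{K\gamma\max\{\sigma,0\}}{\tau K+\gamma}.\end{gathered}\tag{5}$$
These numbers depend continuously on $(\theta,\tau)$. Checking $\theta\ge1/2$ and $\theta<1/2$ separately gives
$$\rho=\kappa\Big(1+\frac\gamma2\Big),\qquad\frac2\theta=2(K+\gamma)-K\sigma,\qquad\frac{c_A}\theta-\sigma=\frac{1+\tau}2(\tau K+\gamma).\tag{6}$$
For $x,a,p,q\in H$ and $\varphi\in\mathbb R$, define
$$\begin{aligned}W&=\frac{(K+\gamma)\sigma}2\|a\|^2+K\sigma\langle q,a\rangle+K\|q\|^2-\frac1\theta\|p\|^2-\frac\xi2\|q-p\|^2,\\ V&=\|x\|^2-2\kappa\varphi+\kappa\theta W.\end{aligned}$$
We write $W'$ and $V'$ for the same expressions in $x',a',p',q',\varphi'$.

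**Proposition 4.** *In the setting of Lemma 3, with the constants (5), let $q,a',p'\in H$ and $\varphi,\varphi'\in\mathbb R$ be arbitrary. Put $y'=x'-a'-p'$ and*
$$\begin{aligned}I_1&=\varphi'-\varphi-\langle p,y'-y\rangle,\\ I_2&=2\langle a'-a,x'-x\rangle-c_A\|a'-a\|^2,\\ I_3&=\langle q'-q,x'-x\rangle.\end{aligned}$$
*Then*
$$V-V'\ge\theta S+\kappa\Big(2I_1+\frac{K+\gamma}2I_2+KI_3\Big).\tag{7}$$

**Proof.** Set $e=q'-p$ and $w=\tau a+b$. Since
$$(c_A-1)\|a\|^2+(c_B-1)\|b\|^2=\frac\rho\tau\|w\|^2-\rho\|a+b\|^2,$$
we have
$$L-2\kappa\langle p,d\rangle-\kappa\|e\|^2-\frac\rho\tau\|w\|^2=\begin{cases}(2\theta-1)(\|p\|^2+\|q'\|^2),&\theta\ge\frac12,\\ (\frac12-\theta)\|a+b+2p\|^2,&\theta<\frac12.\end{cases}\tag{8}$$
In both cases this is nonnegative.

Put $X=a'-a$, $Y=q-q'$, $Z=p'-p$, and
$$R=(K+\gamma)X-KY,\qquad P=\frac2\theta X-R=(\tau K+\gamma)X+KY.$$
Because $x'-x=-\theta d$ and $y'-y=-\theta d-X-Z$,
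$$2I_1+\frac{K+\gamma}2I_2+KI_3=2(\varphi'-\varphi)+2\theta\langle p,d\rangle-\theta N,$$
where
$$N=-\frac2\theta\langle p,X+Z\rangle+\langle R,d\rangle+\frac{(K+\gamma)c_A}{2\theta}\|X\|^2.$$
By Lemma 3, (6) and (8), the left side of (7) minus its right side is at least $\kappa\theta F$, where
$$F=\|e\|^2+\frac{2+\gamma}{2\tau}\|w\|^2+N-(W'-W).$$
It remains to prove $F\ge0$.

With $J=\frac12(\|e-Z\|^2-\|e+Y\|^2)$, we have
$$\begin{aligned}W'-W={}&(K+\gamma)\sigma\big(\langle a,X\rangle+\tfrac12\|X\|^2\big)+K\sigma\big(\langle q',X\rangle-\langle a,Y\rangle\big)\\&-K\big(2\langle q',Y\rangle+\|Y\|^2\big)-\tfrac1\theta\big(2\langle p,Z\rangle+\|Z\|^2\big)-\xi J.\end{aligned}$$
Insert $p=q'-e$ and $d=\sigma a+w+2q'-e$. By (6), the terms containing $a$ or $q'$ cancel, leaving
$$\begin{aligned}F={}&\|e\|^2+\langle e,P\rangle+\frac{2+\gamma}{2\tau}\|w\|^2+\langle w,R\rangle\\&+\frac{1+\tau}4(K+\gamma)(\tau K+\gamma)\|X\|^2+K\|Y\|^2+\frac1\theta\|Z\|^2+\xi J.\end{aligned}$$
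Completing squares gives
$$\begin{aligned}F={}&\Big\|e+\frac P2\Big\|^2+\frac1\tau\Big\|w+\frac{\tau R}2\Big\|^2+\frac\gamma{2\tau}\|w\|^2+K\Big(1-\frac1{2\bar\theta}\Big)\|Y\|^2\\&+\frac1\theta\|Z\|^2+\frac{K\gamma\sigma}4\langle X,\sigma X-2Y\rangle+\xi J.\end{aligned}\tag{9}$$

*Case 1: $\theta\ge1/2$.* Here $\gamma=\xi=0$, so $F\ge0$.

*Case 2: $\theta<1/2$ and $\sigma\le0$.* Here $\xi=0$ and $2+\gamma=1/\theta$. Minimizing over $w$ shows that the two terms of (9) containing $w$ sum to at least $\gamma\tau\theta\|R\|^2/4$. By (6), $K(\sigma X-2Y)=2R-2X/\theta$. Therefore
$$\frac{K\gamma\sigma}4\langle X,\sigma X-2Y\rangle=\frac{\gamma|\sigma|}2\Big(\frac{\|X\|^2}\theta-\langle X,R\rangle\Big)\ge-\frac{\gamma|\sigma|\theta}8\|R\|^2.$$
Since $|\sigma|<\tau$, we get $F\ge0$.

*Case 3: $\theta<1/2$ and $\sigma>0$.* Here $1/\theta=2+\gamma$ and
$$2<K<4,\qquad0<\xi\le K\sigma=2K-4<4.\tag{10}$$
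Put $T=Y+Z$. Then $J=-\langle e,T\rangle+\frac12\langle T,Z-Y\rangle$, and
$$\begin{aligned}\Big\|e+\frac P2\Big\|^2-\xi\langle e,T\rangle&\ge\frac\xi2\langle P,T\rangle-\frac{\xi^2}4\|T\|^2\\&=\frac{K\gamma\sigma}2\langle X,T\rangle+\frac{\xi K}2\langle Y,T\rangle-\frac{\xi^2}4\|T\|^2.\end{aligned}$$
Substituting this and $Y=T-Z$ into (9) yields
$$\begin{aligned}F\ge{}&\frac{K\gamma}4\big(\|\sigma X+Z\|^2-\|Z\|^2\big)+(2+\gamma)\|Z\|^2\\&-\frac{\xi(K-2)}2\langle T,Z\rangle+\frac\xi4(2K-2-\xi)\|T\|^2.\end{aligned}$$
By (10), this is at least $2\|Z\|^2-\xi\|T\|\|Z\|+\frac\xi2\|T\|^2\ge0$. $\square$

**Proposition 5.** *Let $y=x-a-p$. If $0\le\varphi\le\langle p,y\rangle$ and $\langle q,x\rangle\ge0$, then $V\ge\min\{0,S_A\}$.*

**Proof.** Put $\Lambda=\|x\|^2-\min\{0,S_A\}$. Since $1-c_A=\rho\sigma$,
$$\|y\|^2+\|p\|^2+2\varphi\le\|x-a\|^2\le\Lambda+\rho\sigma\|a\|^2.\tag{11}$$
By (6),
$$V=\|x\|^2+\kappa\Big(\frac\sigma2\|a\|^2-\|p\|^2-2\varphi\Big)+\kappa\theta\Big(K\Big\|q+\frac\sigma2a\Big\|^2-\frac\xi2\|q-p\|^2\Big).$$
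It suffices to bound each of the last two summands below by $-\Lambda/2$.

Either $\kappa=\rho\le1/2$ or $\kappa<\rho=1/2$. In both cases (11) gives the bound for the first of them.

The second is nonnegative if $\xi=0$. Otherwise $\rho=1/2$ and (10) holds. Put $\delta=K\sigma/2=K-2\in(0,2)$, so that $\xi/2\le\delta$. By (11),
$$\begin{aligned}K\Big\|q+\frac\sigma2a\Big\|^2-\delta\|q-p\|^2&=2\|q\|^2+2\delta\langle q,x-y\rangle+\delta\Big(\frac\sigma2\|a\|^2-\|p\|^2\Big)\\&\ge\delta\|q-y\|^2-\delta\Lambda\ge-2\Lambda.\end{aligned}$$
The bound follows from $\kappa\theta\le1/4$. $\square$

We return to Algorithm 1. For the next two propositions, assume (D2), (D3) and $\alpha_n\to0$. Fix a point of $\Omega$ and translate it to the origin. For large $n$, put $\lambda_n'=(1-\alpha_n)\lambda_n$ and
$$\begin{aligned}\hat a_n&=\lambda_n'(Ax_n-A(0)),& a_n&=\hat a_n+\alpha_n(x_n-u),\\ b_n&=\mu_n(By_n-B(0)),& p_n&=x_n-a_n-y_n,\\ \varphi_n&=\lambda_n'\langle A(0),y_n\rangle,& q_{n+1}&=(x_n-x_{n+1})/\beta_n-a_n-b_n-p_n.\end{aligned}$$
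By (1) and (4), for all $z\in C$,
$$\langle p_n-\lambda_n'A(0),z-y_n\rangle\le0,\qquad\langle q_{n+1}-\mu_nB(0),z-x_{n+1}\rangle\le0.\tag{12}$$
Taking $z=0$ and using $0\in\Omega$ gives
$$0\le\varphi_n\le\langle p_n,y_n\rangle,\qquad0\le\mu_n\langle B(0),x_{n+1}\rangle\le\langle q_{n+1},x_{n+1}\rangle.\tag{13}$$
Finally, set $\varepsilon_n=\alpha_n\|x_n-u\|$ and
$$D_n=\|a_n\|^2+\|b_n\|^2+\|p_n\|^2+\|q_{n+1}\|^2+\varphi_n,\qquad G_n=D_n+\|q_n\|^2.$$

**Proposition 6.** *There are constants $\eta\in(0,1)$ and $c,M>0$, and real numbers $E_n$, such that for all large $n$,*
$$E_{n+1}\le E_n-cG_n-2(1+\eta)\alpha_n\beta_n\langle x_n-u,x_n\rangle+M\varepsilon_n^2,\tag{14}$$
$$E_n\ge\frac\eta4\|x_n\|^2-M\varepsilon_n^2,\qquad\big|E_n-(1+\eta)\|x_n\|^2\big|\le M(G_n+\varepsilon_n^2).\tag{15}$$

**Proof.** At step $n$, use (5) with
$$\theta=\beta_n,\qquad\tau=\Big(\frac{1/s_n-\bar\theta}{1/t_n-\bar\theta}\Big)^{1/2}.$$
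By Lemma 2, $\tau$ is a positive continuous function on $\mathcal R$, and $c_A<1/s_n$, $c_B<1/t_n$. By compactness, there is $\eta\in(0,1)$ with $c_A+3\eta\le1/s_n$ and $c_B+3\eta\le1/t_n$ for all large $n$.

Let $V_n$ be the value of $V$ at $(x_n,a_n,p_n,q_n,\varphi_n)$ with these constants. We apply Lemma 3 and Proposition 4 with the unprimed variables at index $n$ and the primed variables at index $n+1$. Below, $M_1,M_2,\dots$ do not depend on $n$.

Inverse strong monotonicity gives $2\langle\hat a_n,x_n\rangle\ge\|\hat a_n\|^2/s_n$ and $2\langle b_n,y_n\rangle\ge\|b_n\|^2/t_n$. Since $\|a_n-\hat a_n\|=\varepsilon_n$, Young's inequality yields
$$S_A\ge2\eta\|a_n\|^2+2\alpha_n\langle x_n-u,x_n\rangle-M_1\varepsilon_n^2,\qquad S_B\ge2\eta\|b_n\|^2.\tag{16}$$
Also $L\ge\|p_n\|^2+\beta_n\|q_{n+1}\|^2-\|a_n\|^2-\|b_n\|^2$. Choose $c>0$ with $4c\le\eta\beta_n^2$ for large $n$, and write $\nu_n=2(1+\eta)\alpha_n\beta_n$. Using (13), we obtain
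$$\beta_n\big((1+\eta)S+\eta L\big)\ge4cD_n+\nu_n\langle x_n-u,x_n\rangle-2M_1\varepsilon_n^2.\tag{17}$$

We next bound $I_1,I_2,I_3$. Put $v_n=x_{n+1}-x_n$, so that $\|v_n\|\le2\sqrt{D_n}$. The first inequality of (12), with $z=y_{n+1}$, gives
$$I_1\ge(1-\lambda_n'/\lambda_{n+1}')\varphi_{n+1}.$$
The second, used at two consecutive indices, gives $\langle q_{n+1}/\mu_n-q_n/\mu_{n-1},v_n\rangle\ge0$. Hence
$$I_3\ge(1-\mu_{n-1}/\mu_n)\langle q_{n+1},v_n\rangle.$$
Both ratios tend to one.

The vector $h_n=\lambda_n'(Ax_{n+1}-Ax_n)$ satisfies $2\langle h_n,v_n\rangle\ge c_A\|h_n\|^2$. Thus, with $r_n=a_{n+1}-a_n-h_n$,
$$I_2\ge-2\|r_n\|\big(c_A\|a_{n+1}-a_n\|+\|v_n\|\big),\qquad\|r_n\|\le o(1)\|a_{n+1}\|+\varepsilon_n+2\varepsilon_{n+1}.$$
Finally, $V'$ and $V_{n+1}$ differ only in their coefficients. Uniform continuity and (D3) give $|V'-V_{n+1}|\le o(1)(D_n+D_{n+1})$.

Add $\eta$ times the identity of Lemma 3 to (7), and put $U_n=V_n+\eta\|x_n\|^2$. By (17), the preceding bounds and Young's inequality, for each $\delta>0$ there is $M_2$ such that, for large $n$,
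$$U_{n+1}\le U_n-4cD_n+\delta(D_n+D_{n+1})-\nu_n\langle x_n-u,x_n\rangle+M_2(\varepsilon_n^2+\varepsilon_{n+1}^2).\tag{18}$$

To choose $\delta$, note that $\|a_n\|\le4\|x_n\|+\varepsilon_n$ and $\|b_n\|\le4\|y_n\|$. By (13),
$$\|y_n\|^2+\|p_n\|^2+2\varphi_n\le\|x_n-a_n\|^2,\qquad\beta_n\|q_{n+1}\|\le\|x_n-\beta_n(a_n+b_n+p_n)\|.$$
Consequently $D_n\le M_3(\|x_n\|^2+\varepsilon_n^2)$, with $M_3$ independent of $\delta$. Take $\delta=\min\{c,\eta/(2M_3)\}$ and define
$$E_n=U_n+c\|q_n\|^2-\delta D_n-M_2\varepsilon_n^2.$$
Since $\|q_{n+1}\|^2\le D_n$, inequality (18) implies (14).

Proposition 5, (13) and (16) give $V_n\ge-2\varepsilon_n\|x_n\|-M_1\varepsilon_n^2$. Together with the choice of $\delta$ and Young's inequality, this proves the first part of (15). The second part follows from the definitions of $V_n$ and $E_n$. $\square$

**Proposition 7.** *The sequence $\{x_n\}$ is bounded. If $G_{n_k}\to0$ and $x_{n_k}\rightharpoonup z$, then $z\in\Omega$.*

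**Proof.** By (15), $(1+\eta)\|x_n\|^2\ge E_n-M(G_n+\varepsilon_n^2)$. Apply this to half of the term containing $\|x_n\|^2$ in (14). Since $\varepsilon_n^2\le2\alpha_n^2(\|x_n\|^2+\|u\|^2)$, $\alpha_n\to0$ and $\liminf\beta_n>0$, we get, for large $n$,
$$E_{n+1}\le(1-\alpha_n\beta_n)E_n-\frac c2G_n+\alpha_n\beta_n\zeta_n,\tag{19}$$
where
$$\zeta_n=2(1+\eta)\langle u,x_n\rangle-\|x_n\|^2+M_4\alpha_n.$$
The sequence $\{\zeta_n\}$ is bounded above, and hence so is $\{E_n\}$. By (15) and $\alpha_n\to0$, the sequence $\{x_n\}$ is bounded. In particular, $\varepsilon_n\to0$.

Along the given subsequence, $Ax_{n_k}\to A(0)$, $By_{n_k}\to B(0)$ and $x_{n_k}-y_{n_k}\to0$. Also $z\in C$, and
$$\alpha\|Ax_{n_k}-Az\|^2\le\langle Ax_{n_k}-Az,x_{n_k}-z\rangle\to0.$$
Thus $Az=A(0)$, and likewise $Bz=B(0)$. From $\varphi_{n_k}\to0$, $q_{n_k}\to0$ and (13), we obtain $\langle A(0),z\rangle=\langle B(0),z\rangle=0$. Hence $\langle Az,v-z\rangle=\langle A(0),v\rangle\ge0$ for every $v\in C$, and the same holds for $B$. $\square$

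These propositions combine as follows.

**Theorem 1.** *Let $A,B$ be $\alpha$- and $\beta$-inverse strongly monotone, let $\Omega\ne\emptyset$, and let $\{x_n\}$ be generated by Algorithm 1.*

1. *Under (D1)–(D3), $\{x_n\}$ converges strongly to $\operatorname{proj}_\Omega u$.*
2. *Under (D2), (D3) and $\alpha_n\equiv0$, $\{x_n\}$ converges weakly to a point of $\Omega$.*

*For every constant triple $(s,t,\theta)\in(0,\infty)^2\times(0,1]$ with $s+t>2$ or $\theta(s+t-2st)>1-st$, both conclusions fail for some affine problem in $\mathbb R^2$. Both also fail in general if (D3) is omitted.*

**Proof.** For the first statement, place $\operatorname{proj}_\Omega u$ at the origin. Then $\langle u,z\rangle\le0$ for every $z\in\Omega$. Fix $\epsilon>0$.

By Proposition 7, $G_n$ is bounded away from zero on the sufficiently large indices with $\langle u,x_n\rangle>\epsilon$. For these indices, the last two terms of (19) eventually have a nonpositive sum, because $\alpha_n\to0$. For all other large indices, $\zeta_n\le5\epsilon$. Therefore, eventually,
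$$E_{n+1}-5\epsilon\le(1-\alpha_n\beta_n)(E_n-5\epsilon).$$
Since $\sum\alpha_n\beta_n=\infty$, we have $\limsup E_n\le5\epsilon$. As $\epsilon$ is arbitrary, (15) gives $x_n\to0$.

For the second statement, place any $x^*\in\Omega$ at the origin. Now $\varepsilon_n=0$, so (14) and (15) show that $E_n$ converges and $G_n\to0$. By (15), $\|x_n-x^*\|$ converges. Proposition 7 and Lemma 1 give weak convergence to a point of $\Omega$.

The remaining assertions follow from Propositions 1–3. $\square$

For $\theta\le1/2$, the first inequality in (3) implies the second. This gives a simple rule.

**Corollary 1.** *In the setting of Theorem 1, let $\lambda_n\equiv\lambda$, $\mu_n\equiv\mu$ and $\beta_n\equiv\theta\in(0,1/2]$, and assume (D1). If*
$$\frac\lambda\alpha+\frac\mu\beta<4,$$
*then $x_n\to\operatorname{proj}_\Omega u$. For no such $\theta$ can the constant $4$ be increased.*

## 4. Conclusions

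We have determined, up to the boundary, the step sizes and relaxation parameters in $(0,1]$ for which iteration (1) solves every consistent pair of inverse strongly monotone variational inequalities. The two limits come from a false fixed point on a triangle and from an expanding rotation. The region strictly contains the one given by conical averagedness, and the slow variation assumed in [4] cannot be dropped on it. We have not treated the boundary of $\mathcal R$, and the sharp region for over-relaxation, $\beta_n>1$, remains to be found.
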